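\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\tnext}{{\bigcirc}}
\newcommand{\diam}{\Diamond}
\newcommand{\ubox}{\Box}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\R}{\mathbin{\mathcal R}}
\newcommand{\WU}{\mathbin{\mathcal W}}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\lang}{\mathcal L}
\newcommand{\saf}{\mathrm{saf}}
\newcommand{\gua}{\mathrm{gua}}
\newcommand{\model}{\mathcal M}
\newcommand{\Nat}{\mathbb N}
\newcommand{\bis}[2]{\mathrel{\mathcal Z^{#1}_{#2}}}

\title{Depth and definability in intuitionistic temporal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
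We determine how definability among the tenses of intuitionistic linear temporal logic depends on the depth of the intuitionistic order. Over expanding models of depth at most $d$, both $\diam$ (`eventually') and $\U$ (`until') are definable from $\tnext$ (`next') and $\R$ (`release'). Over persistent models of depth at most $d$, $\diam$ is already definable from $\tnext$ and $\ubox$ (`henceforth'). Our definitions nest $\R$ or $\ubox$ exactly $d$ times. This is optimal, even over finite products of a cycle with a chain, and even if every monotone safety connective is allowed. As a result, we settle when $\diam$ is definable from $\ubox$ or $\R$, and $\ubox$ from $\U$, over the expanding or persistent models on any class of posets closed under finite disjoint unions. We also show that, over finite models of G\"odel temporal logic, neither of $\diam$ and $\ubox$ defines the other, even with co-implication.
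\end{abstract}

\section{Introduction}

In classical linear temporal logic, negation turns $\diam$ into $\ubox$ and $\U$ into $\R$. These dualities fail intuitionistically, but a tense may still be definable from its dual by a less obvious formula. Whether this happens depends on the models. Those of Boudou, Di\'eguez and Fern\'andez-Duque \cite{BDF17}, called \emph{expanding}, consist of a poset, which interprets implication, and a monotone function, which interprets time. The \emph{persistent} models form a subclass, and the \emph{here-and-there} models are persistent models whose order is made of two-element chains.

The earlier work closest to ours is the following. Throughout, definitions may use $\tnext$ and the propositional connectives.

\begin{itemize}\itemsep0pt
\item Mints \cite{Mints10} defined $\exists$ from $\forall$ in first-order here-and-there logic.
\item Balbiani and Di\'eguez \cite{BD16} showed that $\diam$ does not define $\ubox$ over here-and-there models.
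\item Balbiani, Boudou, Di\'eguez and Fern\'andez-Duque \cite{BBDF18} used bounded bisimulations to prove that $\U$ does not define $\ubox$ over finite here-and-there models, and that $\ubox$ does not define $\diam$ over finite expanding models. They also found that $\ubox$ does define $\diam$ over here-and-there models.
\item Their later article \cite{BBDF20} adds the statement that $\R$ does not define $\diam$, even over persistent models.
\item Aguilera, Di\'eguez, Fern\'andez-Duque and McLean \cite[Section 9]{ADFM22} asked whether co-implication makes the tenses of G\"odel temporal logic interdefinable.
\end{itemize}

These results do not locate the boundary between definability and undefinability among the intermediate temporal logics, which are of interest in temporal answer set programming \cite{Cabalar26}. In this paper we show that the boundary is given by the \emph{depth} of the order, that is, the supremum of the sizes of its finite chains.

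We prove that $\R$ defines $\diam$ and $\U$ over all expanding models of depth at most $d$, and that $\ubox$ defines $\diam$ over all persistent models of depth at most $d$ (Theorem \ref{ThmUpper}). The posets may be infinite and may branch arbitrarily. Both definitions have \emph{rank} $d$, where the rank counts nested tenses other than $\tnext$. We then prove that no definition of smaller rank exists, even over finite products of a cycle with the $d$-element chain (Theorem \ref{ThmLower}). This lower bound allows, besides $\ubox$ and $\R$, every monotone connective that expresses a safety property.

Consequently, if a class of posets is closed under finite disjoint unions, then $\R$ defines $\diam$ over its expanding or its persistent models exactly when the class has finite depth, and the least rank of a definition equals that depth. Theorem \ref{ThmMain} gives this classification together with the corresponding ones for $\ubox$ and $\U$. It applies to the Kripke frames of every intermediate logic, and it contains the temporal results listed above from \cite{BD16,BBDF18,BBDF20}. Our proofs do not depend on those results. Finally, our bisimulations also preserve co-implication, which lets us answer the question from \cite{ADFM22} negatively, already over finite models (Theorem \ref{ThmGodel}).

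\section{Syntax and semantics}

Each of our languages contains propositional variables, $\bot,\wedge,\vee,\to$ and $\tnext$, with $\top,\neg,\leftrightarrow$ defined as usual. Following \cite{BBDF18}, a subscript lists the remaining connectives, as in $\lang_{\ubox}$ or $\lang_{\diam\ubox}$, and $\lang$ has all of $\diam,\ubox,\U,\R$. In $\lang_{\R}$ we read $\ubox\varphi$ as $\bot\R\varphi$, and in $\lang_{\U}$ we read $\diam\varphi$ as $\top\U\varphi$. \emph{Weak until} is the abbreviation $\varphi\WU\psi:=\psi\R(\varphi\vee\psi)$. Co-implication, written $\ominus$, is available only when it is displayed as a superscript, as in $\lang_{\diam}^{\ominus}$.

\subsection{Expanding and persistent models}

An \emph{(expanding) model} is a tuple $\model=(W,\peq,S,V)$. Here $(W,\peq)$ is a non-empty poset, $S\colon W\to W$ preserves $\peq$, and $V$ assigns a set of variables to each world, with $V(w)\subseteq V(v)$ whenever $w\peq v$. Variables, $\bot$, $\wedge$ and $\vee$ are evaluated at each world in the usual way, and
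\[
\begin{array}{lcl}
w\models\varphi\to\psi &\text{iff}& \text{every $v\seq w$ that satisfies $\varphi$ satisfies $\psi$;}\\
w\models\varphi\ominus\psi &\text{iff}& \text{some $v\peq w$ satisfies $\varphi$ but not $\psi$;}\\
w\models\tnext\varphi &\text{iff}& S(w)\models\varphi;\\
w\models\diam\varphi &\text{iff}& \text{$S^k(w)\models\varphi$ for some $k\geq 0$;}\\
w\models\ubox\varphi &\text{iff}& \text{$S^k(w)\models\varphi$ for all $k\geq 0$;}\\
w\models\varphi\U\psi &\text{iff}& \text{for some $k$, $S^k(w)\models\psi$ and $S^i(w)\models\varphi$ for all $i<k$;}\\
w\models\varphi\R\psi &\text{iff}& \text{for all $k$, $S^k(w)\models\psi$ or $S^i(w)\models\varphi$ for some $i<k$.}
\end{array}
\]
Truth is \emph{monotone}: if $w\models\varphi$ and $w\peq v$, then $v\models\varphi$. A formula is \emph{valid over} a class $\Omega$ if it holds at all worlds of all models in $\Omega$, and simply \emph{valid} if it is valid over all models. It is \emph{$\lang'$-definable over $\Omega$} if it is equivalent over $\Omega$ to a formula of $\lang'$. The formulas
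\begin{equation}\label{EqWeak}
\varphi\WU\psi\leftrightarrow(\varphi\U\psi)\vee\ubox\varphi,
\qquad
\varphi\U\psi\leftrightarrow(\varphi\WU\psi)\wedge\diam\psi
\end{equation}
are valid, as one sees by considering the first occurrence of $\psi$, if any, on an orbit.

A model is \emph{persistent} if for every $v\seq S(w)$ there is $u\seq w$ with $S(u)=v$. Given a poset $P$ and a function $f\colon T\to T$, a \emph{product model over $P$} has domain $T\times P$, transition $S(t,x)=(f(t),x)$, and $(t,x)\peq(s,y)$ iff $t=s$ and $x\peq y$. Product models are persistent. A product model is a \emph{G\"odel model} if $P$ is a chain, and a \emph{here-and-there model} if $P$ is a two-element chain. It is \emph{cyclic} if $T=\mathbb Z_N$ for some $N\geq 1$ and $f(t)=t+1$.

\subsection{Safety and guarantee connectives}

Order the infinite words over $\{0,1\}^n$ coordinatewise. An $n$-ary \emph{tense} is an upward closed set $C$ of such words. The \emph{trace} of $\psi_1,\dots,\psi_n$ at $w$ is the word whose letter at position $k$ lists their truth values at $S^k(w)$. We put $w\models C(\psi_1,\dots,\psi_n)$ iff this trace is in $C$. Since $C$ is upward closed, truth remains monotone. The next definition uses the standard notions of safety and guarantee \cite{AS85,MP90}.

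\begin{definition}
A tense $C$ is a \emph{safety connective} if every word outside $C$ has a finite prefix with no extension in $C$. It is a \emph{guarantee connective} if every word in $C$ has a finite prefix all of whose extensions are in $C$. The languages with all safety connectives and with all guarantee connectives are $\lang_{\saf}$ and $\lang_{\gua}$, respectively.
\end{definition}

Thus $\ubox$ and $\R$ are safety connectives, while $\diam$ and $\U$ are guarantee connectives. No regularity is assumed: `$\varphi$ holds after $k$ steps for every prime $k$' is also a safety connective.

The \emph{rank} of a formula is the largest number of nested tenses in it. The connectives $\wedge,\vee,\to,\ominus$ and $\tnext$ do not contribute to the rank.

\subsection{Depth and morphisms}

The \emph{depth} of a world $w$ is the supremum of the numbers $n$ for which there is a chain $w=w_1\prec\dots\prec w_n$. The depth of a poset, a model or a class of posets is the supremum of the depths of its worlds. It lies in $\{1,2,\dots,\infty\}$, and models of depth $1$ are classical. We write $P_d$ for the chain $d\prec d-1\prec\dots\prec 1$.

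\begin{lemma}\label{LemDepth}
In a persistent model, the depth of $S(w)$ is at most that of $w$.
\end{lemma}

\begin{proof}
Given $S(w)=v_1\prec\dots\prec v_n$, persistence yields $w=u_1\peq\dots\peq u_n$ with $S(u_i)=v_i$. The $u_i$ are distinct because their images are.
\end{proof}

A map $h$ between posets is a \emph{p-morphism} if it sends $\{v\mid v\seq w\}$ onto $\{v\mid v\seq h(w)\}$ for all $w$. A \emph{morphism} of models is a p-morphism that commutes with $S$ and is such that $w$ and $h(w)$ satisfy the same variables. By induction on formulas, $w$ and $h(w)$ then agree on all $\ominus$-free formulas, whatever tenses they contain. If $h$ is also a p-morphism for the reversed orders, they agree on formulas with $\ominus$ too. We will use the following standard fact to move counterexamples from chains to other posets.

\begin{lemma}\label{LemCollapse}
If $d$ is finite and $P$ has depth at least $d$, there is a surjective p-morphism $\pi\colon P\to P_d$.
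\end{lemma}

\begin{proof}
Choose $x_d\prec\dots\prec x_1$ in $P$. Let $\pi(x)$ be the largest $i$ with $x\peq x_i$, or $1$ if there is none. Then $\pi$ preserves $\peq$ and $\pi(x_i)=i$. Moreover, if $j<\pi(x)$ then $x\peq x_j$.
\end{proof}

\section{Some valid formulas involving `eventually'}

In this section we construct two sequences of approximations to $\diam p$, one in $\lang_{\R}$ and one in $\lang_{\ubox}$. Fix the variable $p$, and for any formula $\theta$ write
\[\theta^+:=p\vee\tnext\theta.\]
We start from the familiar fact that $\diam p$ is the least fixed point of this operation.

\begin{lemma}\label{LemInd}
The formulas $\diam p\leftrightarrow(\diam p)^+$ and $\big(\diam p\wedge\ubox(\theta^+\to\theta)\big)\to(\theta\wedge\theta^+)$ are valid.
\end{lemma}

\begin{proof}
The first is immediate. For the second, suppose that $w\models\ubox(\theta^+\to\theta)$ and $S^n(w)\models p$. Then $S^n(w)\models\theta^+$. Whenever $S^j(w)\models\theta^+$, we get $S^j(w)\models\theta$, and hence $S^{j-1}(w)\models\theta^+$ if $j>0$. Descending from $n$ to $0$ gives the claim.
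\end{proof}

Our first sequence approximates $\diam p$ from below. Put $\alpha_0:=\bot$ and
\[
\alpha_{k+1}:=\big((\alpha_k^+\to\alpha_k)\WU\alpha_k^+\big)\wedge\big(\ubox(\alpha_k^+\to\alpha_k)\to\alpha_k^+\big).
\]
Each $\alpha_k$ is an $\lang_{\R}$-formula of rank $k$. The point of the construction is that the worlds at which $\alpha_k^+$ holds without $\alpha_k$ are pushed one level deeper at each step.

\begin{proposition}\label{PropAlpha}
For every $k\geq 0$:
\begin{enumerate}\itemsep0pt
\item\label{A1} $\alpha_k\to\diam p$ is valid;
\item\label{A2} $\alpha_{k+1}\leftrightarrow\big((\alpha_k^+\to\alpha_k)\U\alpha_k^+\big)$ is valid;
\item\label{A3} in any model, a world that satisfies $\alpha_k^+$ but not $\alpha_k$ has depth greater than $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item \ref{A1} is trivial for $k=0$. Assuming it for $k$, we prove item \ref{A2} for $k$ and item \ref{A1} for $k+1$. Let $\chi=(\alpha_k^+\to\alpha_k)\U\alpha_k^+$. By the assumption, $\alpha_k^+$ implies $\diam p$, and therefore so does $\chi$.

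Suppose that $w\models\chi$. The first conjunct of $\alpha_{k+1}$ holds at $w$ by \eqref{EqWeak}. The second holds by Lemma \ref{LemInd}, since every $v\seq w$ satisfies $\diam p$. Conversely, suppose that $w\models\alpha_{k+1}$. By \eqref{EqWeak}, $w$ satisfies $\chi$ or $\ubox(\alpha_k^+\to\alpha_k)$. In the latter case the second conjunct gives $w\models\alpha_k^+$, so again $w\models\chi$. Thus $\alpha_{k+1}$ is equivalent to $\chi$, and implies $\diam p$.

Item \ref{A3} is trivial for $k=0$. For the inductive step, let $w$ satisfy $\alpha_{k+1}^+$ but not $\alpha_{k+1}$. By item \ref{A2}, $w\not\models\alpha_k^+$. In particular $w\not\models p$, so $S(w)\models\alpha_{k+1}$. If $w$ satisfied $\alpha_k^+\to\alpha_k$, item \ref{A2} would now give $w\models\alpha_{k+1}$. Hence some $v\seq w$ satisfies $\alpha_k^+$ but not $\alpha_k$. This $v$ has depth greater than $k$, and it differs from $w$ because $w\not\models\alpha_k^+$. So $w$ has depth greater than $k+1$.
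\end{proof}

Our second sequence, $\delta_k$, approximates $\diam p$ from above. It comes with formulas $\gamma_k$ which ensure that the approximation is exact. Put $\gamma_0:=\bot$, $\delta_0:=\top$ and
\begin{align*}
\gamma_{k+1}&:=\ubox\big(\gamma_k^+\vee(\gamma_k^+\to\gamma_k)\big),\\
\delta_{k+1}&:=\delta_k\wedge\big(\ubox(\gamma_k^+\to\gamma_k)\to\gamma_k\big)\wedge\big(\ubox(p\to\tnext\gamma_k)\to\ubox(\gamma_k\vee\delta_k^+)\big).
\end{align*}
Both $\gamma_k$ and $\delta_k$ are $\lang_{\ubox}$-formulas of rank $k$. The $\gamma_k$ are modelled on the propositional axioms for bounded depth \cite{CZ97}. Up to equivalence, $\gamma_1$ is the formula $\ubox(p\vee\neg p)$ on which the here-and-there definition of $\diam$ in \cite{BBDF18} is built.

\begin{proposition}\label{PropDelta}
For every $k\geq 0$:
\begin{enumerate}\itemsep0pt
\item\label{D1} $\diam p\to\delta_k$ is valid;
\item\label{D2} $(\gamma_k\wedge\delta_k)\to\diam p$ is valid;
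\item\label{D3} in a persistent model, every world of depth at most $k$ satisfies $\gamma_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each item is trivial for $k=0$, and we pass from $k$ to $k+1$. Note that $\gamma_k\to\tnext\gamma_k$ is valid, as $\gamma_k$ is $\bot$ or begins with $\ubox$.

For item \ref{D1}, the induction hypothesis takes care of the first conjunct of $\delta_{k+1}$, and Lemma \ref{LemInd} of the second. For the third, by monotonicity it suffices to show that any $v$ satisfying $\diam p$ and $\ubox(p\to\tnext\gamma_k)$ satisfies $\ubox(\gamma_k\vee\delta_k^+)$. Choose $n$ with $S^n(v)\models p$. Then $S^j(v)\models\gamma_k$ for all $j>n$. For $j\leq n$, the world $S^j(v)$ satisfies $\diam p$, hence $(\diam p)^+$, hence $\delta_k^+$ by the induction hypothesis.

For item \ref{D2}, suppose that $w\models\gamma_{k+1}\wedge\delta_{k+1}$ but $w\not\models\diam p$, and write $w_j=S^j(w)$. No $w_j$ satisfies $p$, so $\gamma_{k+1}$ gives
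\begin{equation}\label{EqSplit}
w_j\models\tnext\gamma_k\quad\text{or}\quad w_j\models\gamma_k^+\to\gamma_k\qquad\text{for every }j.
\end{equation}
Either alternative implies $w_j\models p\to\tnext\gamma_k$. By the third conjunct of $\delta_{k+1}$, every $w_j$ therefore satisfies $\gamma_k$ or $\tnext\delta_k$.

Now $w_0\models\delta_k$ by the first conjunct. If $w_j\models\delta_k$, then $w_j\not\models\gamma_k$ by the induction hypothesis, because $w_j\not\models\diam p$; hence $w_{j+1}\models\delta_k$. It follows that no $w_j$ satisfies $\gamma_k$. By \eqref{EqSplit}, $w\models\ubox(\gamma_k^+\to\gamma_k)$. The second conjunct then yields $w\models\gamma_k$, a contradiction.

For item \ref{D3}, let $w$ have depth at most $k+1$ and let $v=S^j(w)$. By Lemma \ref{LemDepth}, $v$ has depth at most $k+1$. If $v\not\models\gamma_k^+$, then any $u\seq v$ satisfying $\gamma_k^+$ is strictly above $v$. It thus has depth at most $k$ and satisfies $\gamma_k$. So $v\models\gamma_k^+\vee(\gamma_k^+\to\gamma_k)$, as required.
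\end{proof}

\section{Bounded bisimulations for safety connectives}

We now prepare the lower bound. The idea is to make $p$ true periodically at each level of a chain, and much more rarely at each level than at the one above it. A formula of rank $m$ will then be unable to detect distant occurrences of $p$ below the first $m$ levels. It is convenient to gather all the valuations we need in a single model.

For $X\subseteq\Nat$ let $SX=\{t\in\Nat\mid t+1\in X\}$, and apply $S$ to sequences of sets entrywise. A \emph{tower} is a finite sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ with
\[\Nat\supseteq\sigma_1\supseteq\dots\supseteq\sigma_n=\varnothing.\]
We write $\sigma|m$ for the sequence of its first $m$ entries. The worlds of the model $\mathcal T$ are the pairs $(\sigma,i)$ with $\sigma$ a tower and $i$ one of its indices. We put $(\sigma,i)\peq(\tau,j)$ iff $\sigma=\tau$ and $i\geq j$, and $S(\sigma,i)=(S\sigma,i)$. The variable $p$ holds at $(\sigma,i)$ iff $0\in\sigma_i$, and all other variables are false. For the rest of this section, formulas are evaluated in $\mathcal T$.

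Write $X=_\ell Y$ if $X\cap[0,\ell]=Y\cap[0,\ell]$. Call $X$ \emph{$\ell$-sparse} if any two distinct elements of $X$ differ by more than $\ell$. A \emph{base} of length $m\geq 0$ is a sequence $\rho=(N_1\Nat,\dots,N_m\Nat)$, where each $N_i$ is a positive multiple of $N_{i-1}$ and $N_0=1$. Its orbit $O(\rho)=\{S^t\rho\mid t\in\Nat\}$ is finite, since $S^{N_m}\rho=\rho$.

\begin{definition}\label{DefBis}
Let $\rho$ be a base of length $m$ and let $\ell\geq 0$. For towers $\sigma,\tau$ with more than $m$ entries, put $(\sigma,i)\bis{\rho}{\ell}(\tau,j)$ if
\begin{enumerate}\itemsep0pt
\item[(a)] $\sigma|m=\tau|m\in O(\rho)$;
\item[(b)] $\sigma_{m+1}$ and $\tau_{m+1}$ are $\ell$-sparse, and $\sigma_{m+1}=_\ell\tau_{m+1}$;
\item[(c)] either $i=j\leq m$, or else $i,j>m$ and $\sigma_i=_\ell\tau_j$.
\end{enumerate}
A formula is \emph{$\rho$-local} if, for some $\ell$, its truth value is invariant under $\bis{\rho}{\ell}$.
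\end{definition}

These relations are symmetric, and they shrink as $\ell$ grows. In particular, a single $\ell$ serves for any finite set of $\rho$-local formulas. The next proof shows that they form bounded $\tnext$-bisimulations in the sense of \cite{BBDF18}, and that they satisfy the analogous clauses for co-implication.

\begin{lemma}\label{LemBasic}
For every base $\rho$, the $\rho$-local formulas include $\bot$ and the variables, and are closed under $\wedge,\vee,\to,\ominus$ and $\tnext$.
\end{lemma}

\begin{proof}
Related worlds agree on the variables, and the cases of $\bot,\wedge,\vee$ are clear. The case of $\tnext$ holds because $x\bis{\rho}{\ell+1}y$ implies $S(x)\bis{\rho}{\ell}S(y)$.

For $\to$ and $\ominus$, let $(\sigma,i)\bis{\rho}{\ell}(\tau,j)$ and let $i'$ be an index of $\sigma$. By symmetry, it suffices to find $j'$ with $(\sigma,i')\bis{\rho}{\ell}(\tau,j')$ such that $i'\leq i$ implies $j'\leq j$, and $i'\geq i$ implies $j'\geq j$.

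If $i'\leq m$, take $j'=i'$. If $i,i'>m$ and $\sigma_{i'}=_\ell\sigma_i$, take $j'=j$. In the remaining case $i'>m$, and either $i\leq m$ or $\sigma_{i'}\neq_\ell\sigma_i$. The set $B=\sigma_{m+1}\cap[0,\ell]$ has at most one element, so every entry of $\sigma$ after the $m$-th meets $[0,\ell]$ in $B$ or in $\varnothing$.
\smallskip

\noindent{\sc Case $\sigma_{i'}\cap[0,\ell]\neq\varnothing$.} Take $j'=m+1$; the worlds are related by (b). If $i\leq m$, then $i'>i$ and $j'>j$. Otherwise $\sigma_i\cap[0,\ell]=\varnothing$, so $i'<i$, and indeed $j'\leq j$.
\smallskip

\noindent{\sc Case $\sigma_{i'}\cap[0,\ell]=\varnothing$.} Let $j'$ be the last index of $\tau$; the worlds are related since $\tau_{j'}=\varnothing$. Here $i\leq m$ or $\sigma_i\cap[0,\ell]\neq\varnothing$. Either way $i'>i$, and indeed $j'\geq j$.
\end{proof}

The following lemma is the main step. It shows that a layer of safety connectives costs only one more entry in the base.

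\begin{lemma}\label{LemSafety}
Let $\rho$ be a base of length $m$, and let $\psi_1,\dots,\psi_n$ be invariant under $\bis{\rho}{\ell}$. Let $\rho'$ be a base obtained by appending $N\Nat$ to $\rho$, where $N>\ell$. Then $\psi_1,\dots,\psi_n$ are $\rho'$-local, and so is $C(\psi_1,\dots,\psi_n)$ for every $n$-ary safety connective $C$.
\end{lemma}

\begin{proof}
If $\eta\in O(\rho')$, then $\eta|m\in O(\rho)$ and $\eta_{m+1}$ is $\ell$-sparse. Hence $\bis{\rho'}{\ell}$ is contained in $\bis{\rho}{\ell}$, which proves the first claim.

Call $(\eta,X)$ a \emph{profile} if $\eta\in O(\rho')$ and $X\subseteq\eta_{m+1}$. A world $(\sigma,i)$ \emph{has} this profile if $i>m+1$, $\sigma|(m+1)=\eta$ and $\sigma_i=X$. Every profile belongs to some world, for instance to $((\eta,X,\varnothing),m+2)$, where $(\eta,X,\varnothing)$ denotes $\eta$ followed by $X$ and $\varnothing$.

If $x$ and $y$ have profiles $(\eta,X)$ and $(\eta,Y)$ with $X=_{k+\ell}Y$, then $S^t(x)\bis{\rho}{\ell}S^t(y)$ for all $t\leq k$. In particular, all worlds with profile $(\eta,X)$ give $\psi_1,\dots,\psi_n$ the same trace, which we denote by $\mathrm{tr}(\eta,X)$. For profiles $(\eta,X)$ and $(\eta,Y)$ we have:
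\begin{enumerate}\itemsep0pt
\item[(T1)] if $X=_{k+\ell}Y$, then $\mathrm{tr}(\eta,X)$ and $\mathrm{tr}(\eta,Y)$ agree at positions $0,\dots,k$;
\item[(T2)] if $Y\subseteq X$, then $\mathrm{tr}(\eta,Y)\leq\mathrm{tr}(\eta,X)$.
\end{enumerate}
We have just seen (T1). For (T2), apply monotonicity of truth to the indices $m+2$ and $m+3$ of the tower $(\eta,X,Y,\varnothing)$ and of its shifts.

Call a profile \emph{bad} if its trace is not in $C$. By (T1) and the safety of $C$, each bad profile $(\eta,X)$ has a \emph{bound}, that is, a number $b$ such that every profile $(\eta,Y)$ with $Y=_bX$ is bad. Any larger number is a bound too. Since $O(\rho')$ is finite, we may choose first $a$ and then $c\geq a$ so that
\begin{itemize}\itemsep0pt
\item $a$ is a bound for all bad profiles of the form $(\eta,\varnothing)$;
\item $c$ is a bound for all bad profiles $(\eta,Y)$ with $Y\subseteq[0,a]$.
\end{itemize}

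We claim that $C(\psi_1,\dots,\psi_n)$ is invariant under $\bis{\rho'}{c}$. Let $(\sigma,i)\bis{\rho'}{c}(\tau,j)$, and put $\eta=\sigma|(m+1)=\tau|(m+1)$. If $i=j\leq m+1$, then $S^t(\sigma,i)\bis{\rho}{\ell}S^t(\tau,j)$ for all $t$, so the two traces are equal.

Otherwise the two worlds have profiles $(\eta,\sigma_i)$ and $(\eta,\tau_j)$. By symmetry, it suffices to assume that the first is bad and show that the second is. Let
\[Y=\sigma_i\cap[0,a]=\tau_j\cap[0,a].\]
As $C$ is upward closed, $(\eta,Y)$ is bad by (T2). If $Y=\varnothing$, then $\tau_j=_a\varnothing$, and $(\eta,\tau_j)$ is bad by the choice of $a$. Suppose that $Y\neq\varnothing$. The set $\tau_j\subseteq\tau_{m+2}$ is $c$-sparse, so it has at most one element in $[0,c]$. Hence $\tau_j=_cY$, and $(\eta,\tau_j)$ is bad by the choice of $c$.
\end{proof}

\begin{lemma}\label{LemLocal}
Every $\varphi\in\lang_{\saf}^{\ominus}$ of rank at most $m$ is $\rho$-local for some base $\rho$ of length $m$.
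\end{lemma}

\begin{proof}
We show by induction on $k$ that there is a base of length $k$ for which all subformulas of $\varphi$ of rank at most $k$ are local. For $k=0$, apply Lemma \ref{LemBasic} to the empty base.

Given such a base $\rho$ for $k$, choose $\ell$ so that these finitely many subformulas are invariant under $\bis{\rho}{\ell}$. Obtain $\rho'$ by appending $N\Nat$, where $N>\ell$ is a multiple of $N_k$. By Lemma \ref{LemSafety}, the same subformulas are $\rho'$-local, and so is every subformula of rank $k+1$ whose main connective is a safety connective. The other subformulas of rank $k+1$ are built from these using $\wedge,\vee,\to,\ominus,\tnext$, so Lemma \ref{LemBasic} applies.
\end{proof}

\section{Definability and undefinability of the tenses}

We begin with the positive results, which extend the here-and-there definitions of \cite{BBDF18} to every finite depth.

\begin{theorem}\label{ThmUpper}
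Let $1\leq d<\infty$.
\begin{enumerate}\itemsep0pt
\item Over expanding models of depth at most $d$, $\diam p$ is equivalent to the $\lang_{\R}$-formula $\alpha_d$.
\item Over persistent models of depth at most $d$, $\diam p$ is equivalent to the $\lang_{\ubox}$-formula $\delta_d$.
\end{enumerate}
Both formulas have rank $d$ and $O(d)$ distinct subformulas.
\end{theorem}

\begin{proof}
In a model of depth at most $d$, Proposition \ref{PropAlpha}.\ref{A3} shows that $\alpha_d^+\to\alpha_d$ holds everywhere. Hence $\diam p$ implies $\alpha_d$ by Lemma \ref{LemInd}, and the converse is Proposition \ref{PropAlpha}.\ref{A1}. If the model is persistent, then $\gamma_d$ holds everywhere by Proposition \ref{PropDelta}.\ref{D3}, and the other two items of that proposition give $\diam p\leftrightarrow\delta_d$. Each step of either recursion adds a bounded number of subformulas.
\end{proof}

\begin{corollary}\label{CorCollapse}
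Let $1\leq d<\infty$. Over expanding models of depth at most $d$, every formula of $\lang$ is $\lang_{\R}$-definable. Over persistent models of depth at most $d$, every formula of $\lang_{\diam\ubox}$ is $\lang_{\ubox}$-definable.
\end{corollary}

\begin{proof}
Truth is monotone, so the equivalences of Theorem \ref{ThmUpper} survive the substitution of any formula for $p$. Eliminate $\U$ by \eqref{EqWeak}, and then eliminate $\diam$ starting from the innermost occurrences.
\end{proof}

Next we show that rank $d$ is necessary, whichever safety connectives are used. In particular, the here-and-there definition in \cite{BBDF18}, which has rank $2$, has optimal rank.

\begin{theorem}\label{ThmLower}
Let $1\leq d<\infty$.
\begin{enumerate}\itemsep0pt
\item\label{L1} If $P$ is any poset of depth at least $d$, then no $\lang_{\saf}$-formula of rank less than $d$ is equivalent to $\diam p$ on all cyclic models over $P$.
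\item\label{L2} No $\lang_{\saf}^{\ominus}$-formula of rank less than $d$ is equivalent to $\diam p$ on all cyclic models over $P_{d+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi\in\lang_{\saf}^{\ominus}$ have rank less than $d$. By Lemma \ref{LemLocal}, it is invariant under some $\bis{\rho}{\ell}$, where $\rho$ has length $d-1$. Choose a multiple $N$ of $N_{d-1}$ with $N\geq\ell+2$, and put
\[X=S(N\Nat)=\{N-1,2N-1,\dots\},\qquad\sigma=(S\rho,X,\varnothing),\qquad\tau=(S\rho,\varnothing,\varnothing).\]
Both $\sigma$ and $\tau$ are towers with $d+1$ entries, and both are fixed by $S^N$. Since $X$ is $\ell$-sparse and $X=_\ell\varnothing$, we have $(\sigma,d)\bis{\rho}{\ell}(\tau,d)$, so these worlds agree on $\varphi$. But $\diam p$ holds at the first and fails at the second. Thus $\varphi$ and $\diam p$ have different truth values at $(\xi,d)$ for some $\xi\in\{\sigma,\tau\}$.

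For item \ref{L2}, define $h\colon\mathbb Z_N\times P_{d+1}\to\mathcal T$ by $h(t,i)=(S^t\xi,i)$, and pull the valuation back along $h$. Then $h$ is a morphism from a cyclic model, and it is also a p-morphism for the reversed orders. Hence $\varphi$ and $\diam p$ differ at $(0,d)$.

For item \ref{L1}, assume that $\varphi$ is $\ominus$-free and take $\pi\colon P\to P_d$ from Lemma \ref{LemCollapse}. Define $g\colon\mathbb Z_N\times P\to\mathcal T$ by $g(t,x)=(S^t\xi,\pi(x))$, and again pull back the valuation. Then $g$ is a morphism, so $\varphi$ and $\diam p$ differ at any $(0,x)$ with $\pi(x)=d$.
\end{proof}

Two failures of definability occur already at depth $2$. Both are witnessed by the models of \cite{BBDF18}. The first item below extends the theorem of that paper on $\U$ to all guarantee connectives. The second is its theorem on $\ubox$, transferred to an arbitrary poset; we include a short proof for completeness.

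\begin{proposition}\label{PropTwo}
Let $P$ be a poset of depth at least $2$.
\begin{enumerate}\itemsep0pt
\item\label{Two1} $\ubox p$ is not $\lang_{\gua}$-definable over the cyclic models over $P$.
\item\label{Two2} $\diam p$ is not $\lang_{\ubox}$-definable over the expanding models whose order is a finite disjoint union of copies of $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose first that $P=P_2$. Variables other than $p$ will be false everywhere.

For item \ref{Two1}, let $\mathcal H_N$ be the cyclic model on $\mathbb Z_N\times P_2$ in which $p$ fails only at $(N-1,2)$. Let $\bullet$ be the world of the one-point model in which $p$ is true. Every world $(t,1)$ agrees with $\bullet$ on $\lang_{\gua}$. We claim that for each $\psi\in\lang_{\gua}$ there is $\ell$, independent of $N$, such that $(t,2)$ agrees with $\bullet$ on $\psi$ whenever $0\leq t<N-\ell$.

For variables and $\bot$ take $\ell=1$. For $\wedge,\vee,\to$ take the larger of the two numbers, and for $\tnext$ add $1$. Now let $\psi=C(\psi_1,\dots,\psi_n)$, and let $\ell$ serve for all the $\psi_i$. If $\bullet\not\models\psi$, then $\psi$ fails at every $(t,1)$, and hence at every $(t,2)$. If $\bullet\models\psi$, then for some $k$ the positions $0,\dots,k$ of the trace at $\bullet$ ensure membership in $C$, and $\ell+k$ serves for $\psi$. This proves the claim. For $N>\ell$, the worlds $(0,1)$ and $(0,2)$ thus agree on $\psi$, whereas they disagree on $\ubox p$.

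For item \ref{Two2}, let $\mathcal E_N$ have domain $\{0,\dots,N\}\times P_2$, ordered as a disjoint union of copies of $P_2$. Put $S(t,i)=(t+1,i)$ for $t<N$ and $S(N,i)=(0,2)$, and let $p$ hold only at $(N,1)$. Every orbit visits all the minimal worlds, so any formula $\ubox\psi$ has the same truth value throughout $\mathcal E_N$. It follows by induction that an $\lang_{\ubox}$-formula with at most $k$ nested occurrences of $\tnext$ has the same value at $(t,1)$ and $(t,2)$ whenever $t+k<N$. However, $\diam p$ holds at $(0,1)$ and fails at $(0,2)$ for every $N$.

For general $P$, take $\pi\colon P\to P_2$ from Lemma \ref{LemCollapse} and replace $P_2$ by $P$ in both constructions. In the second, put $S(N,x)=(0,x_0)$ for a fixed $x_0$ with $\pi(x_0)=2$. With the valuation pulled back, $(t,x)\mapsto(t,\pi(x))$ is a morphism onto $\mathcal H_N$ or $\mathcal E_N$, so the counterexamples transfer.
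\end{proof}

Item \ref{Two2} does not extend to $\R$: in $\mathcal E_N$, the formula $p\R(p\vee\neg p)$ holds at $(0,1)$ and fails at $(0,2)$. More generally, by Theorem \ref{ThmUpper}, any family of models showing that $\R$ does not define $\diam$ must have unbounded depth.

We can now state the classification. Its hypothesis is met, for example, by the class of all posets validating a given intermediate logic, and by the class of finite such posets.

\begin{theorem}\label{ThmMain}
Let $K$ be a non-empty class of posets closed under isomorphism and finite disjoint unions, and let $d\leq\infty$ be its depth. Let $K^{\sf e}$ be the class of expanding models whose order is in $K$, and $K^{\sf p}$ the class of persistent ones.
\begin{enumerate}\itemsep0pt
\item\label{M1} Over either of $K^{\sf e}$ and $K^{\sf p}$, each of the following is equivalent to $d<\infty$: that $\diam p$ is $\lang_{\R}$-definable; that $p\U q$ is $\lang_{\R}$-definable; that $\diam p$ is $\lang_{\saf}$-definable.
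\item\label{M2} $\diam p$ is $\lang_{\ubox}$-definable over $K^{\sf p}$ iff $d<\infty$, and over $K^{\sf e}$ iff $d=1$.
\item\label{M3} Over either class, $\ubox p$ is $\lang_{\U}$-definable iff it is $\lang_{\gua}$-definable, iff $d=1$.
\item\label{M4} Whenever $\diam p$ is definable over one of these classes in $\lang_{\ubox}$, $\lang_{\R}$ or $\lang_{\saf}$, the least rank of a definition in that language is exactly $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cyclic models over any $P\in K$ belong to $K^{\sf p}\subseteq K^{\sf e}$. If $r<d$, then $K$ has a member of depth at least $r+1$. By Theorem \ref{ThmLower}.\ref{L1}, no $\lang_{\saf}$-formula of rank $r$ defines $\diam p$ over either class. When $d=\infty$ this excludes all definitions of $\diam p$ in $\lang_{\saf}$. It also excludes definitions of $p\U q$, since these would yield one of $\top\U p$ by substitution. When $d<\infty$, Theorem \ref{ThmUpper} and Corollary \ref{CorCollapse} supply the definitions. This proves item \ref{M1} and the first half of item \ref{M2}.

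If $d=1$, then $\diam p\leftrightarrow\neg\ubox\neg p$ and $\ubox p\leftrightarrow\neg\diam\neg p$ are valid over both classes. If $d>1$, Proposition \ref{PropTwo} applies to some $P\in K$. This proves the rest of item \ref{M2}, and item \ref{M3}. All the definitions of $\diam p$ just used have rank $d$, and we have excluded smaller ranks, so item \ref{M4} follows.
\end{proof}

Finally, we turn to G\"odel temporal logic, where co-implication makes the situation symmetric.

\begin{theorem}\label{ThmGodel}
Over the class of finite G\"odel models, and even of the cyclic ones among them, $\diam p$ is not $\lang_{\saf}^{\ominus}$-definable and $\ubox p$ is not $\lang_{\gua}^{\ominus}$-definable. Over G\"odel models of depth at most $d<\infty$, $\diam p$ is $\lang_{\ubox}$-definable and $\ubox p$ is $\lang_{\diam}^{\ominus}$-definable.
\end{theorem}

\begin{proof}
The claims about $\diam p$ follow from Theorems \ref{ThmLower}.\ref{L2} and \ref{ThmUpper}. We obtain those about $\ubox p$ by duality.

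Let $\model^*$ result from $\model$ by reversing the order and complementing the valuation. This operation is an involution on each of the classes in the statement. For a tense $C$, let $C^*$ be the set of words whose bitwise complement is not in $C$. Then $C^*$ is a tense, and $C\mapsto C^*$ exchanges safety with guarantee connectives, and $\ubox$ with $\diam$.

Define $\varphi^*$ by keeping the variables and $\tnext$, exchanging $\wedge$ with $\vee$, replacing $\bot$ by $\top$ and each $C$ by $C^*$, and putting
\[(\varphi\to\psi)^*=\psi^*\ominus\varphi^*,\qquad(\varphi\ominus\psi)^*=\psi^*\to\varphi^*.\]
By induction, $\model^*,w\models\varphi^*$ iff $\model,w\not\models\varphi$. So if $\varphi\in\lang_{\gua}^{\ominus}$ defined $\ubox p$ over the finite cyclic G\"odel models, $\varphi^*\in\lang_{\saf}^{\ominus}$ would define $\diam p$ over them, which is impossible. Likewise, $\delta_d^*\in\lang_{\diam}^{\ominus}$ defines $\ubox p$ over G\"odel models of depth at most $d$.
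\end{proof}

\section{Conclusions}

For classes of posets closed under finite disjoint unions, depth alone decides whether $\R$ defines $\diam$, and it gives the exact rank of an optimal definition. Persistence matters only when $\R$ is weakened to $\ubox$.

The formulas $\alpha_d$ and $\delta_d$ have linearly many distinct subformulas, which by Theorem \ref{ThmLower} is optimal up to a constant factor. Written out in full, however, they are exponentially long.

\begin{question}
Does $\diam p$ have $\lang_{\R}$-definitions over models of depth at most $d$ whose length is polynomial in $d$?
\end{question}

Theorem \ref{ThmMain} concerns restrictions on the order. Restrictions on $S$ can also make $\diam$ definable at infinite depth, as happens when the orbits have bounded size.

\begin{question}
For which classes of frames $(W,\peq,S)$ is $\diam p$ definable in $\lang_{\R}$?
\end{question}

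Lastly, $\ubox$ and $\R$ are greatest fixed points, but our lower bound does not cover fixed points whose variable occurs in the scope of an implication.

\begin{question}
Is $\diam p$ definable over finite persistent models from $\tnext$, the propositional connectives and greatest fixed points of positive formulas?
\end{question}

\end{document}
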